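\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ESS}{\mathrm{ESS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{frontmatter}
\title{Conformal Calibration with Memory: Near-Minimax Coverage Gaps under Recurring
Latent Regimes, Covariate Shift and Serial Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a series returns to an earlier regime, old forecast errors become relevant again, but
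nobody tells the forecaster which ones. The coverage-gap bound for dynamic regime-aware
conformal prediction assumes independent calibration scores, carries the errors of an estimated
density ratio and of estimated regime posteriors, and decays at best with exponent $1/(d+2)$ in
a recency-limited effective sample size. We construct a deterministic polynomial-time procedure
that estimates neither quantity and needs no independence, mixing or regime separation. Under
Lipschitz conditional laws and covariate overlap, its coverage gap is of order
$N^{-1/(d+2)}+n^{-1/2}$, up to logarithms and within-regime drift. Here $n$ is the age of the
current spell and $N$ is the total length of the earlier spells of the same regime, assumed to be
of comparable length and to fill a fixed share of the history. The nonparametric cost is thus paid
once per regime, and each return costs only a parametric term. A lower bound shows that both terms
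are necessary, and that discarding earlier spells leaves a gap of order $n^{-1/(d+2)}$. A
companion bound, averaged over the dates of a regime, holds without any overlap.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}
A published forecast interval is expected to keep its stated coverage when conditions change.
Conformal methods \citep{vovk} set its width from past forecast errors, and the usual protection
against change is to discount the older ones. That protection is expensive for series that
alternate between a few recurring states. After each switch the dependence of the errors on the
predictors is learned again, although it may have been observed many times before.

\citet{oancea} addresses this with Dynamic Regime-Aware Conformal Prediction (DRACP), which
multiplies recency, density-ratio, kernel and regime-similarity weights. Theorem~1 of that paper
bounds the distance between coverage at origin $t$ and the working level $1-\alpha_t$, with
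probability $1-\eta$, by
\begin{equation}
\delta^r_t+\delta^c_t+Lh_t+\delta^g_t+\Delta_t+\sqrt{\frac{\log(2/\eta)}{2\,\ESS_t}}
+\max_i\bar w_{i,t}.
\label{eq:old}
\end{equation}
The first five terms are the density-ratio error, clipping bias, localization bias,
regime-posterior error and conditional drift; $\ESS_t$ is the effective sample size of the
normalized weights $\bar w_{i,t}$. With $d$ covariates and nuisance exponents $\beta_r,\beta_g$,
the resulting rate is $\ESS_t^{-\min(\beta_r,\beta_g,1/(d+2))}$, plus drift and the largest weight.
The proof assumes conditionally independent scores. Moreover, the weights are computed from dates
and covariates, so they cannot recognize a regime that shows itself only in the errors.

This paper proves a stronger guarantee for a new calibration rule. Suppose that the current regime
has lasted $n$ periods, and that it previously occupied $N$ periods, in spells of mean length
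$\bar n$ filling a fraction $p$ of the time they span. Up to logarithmic factors and an overlap
constant, Theorem~\ref{thm:main} bounds the distance from the nominal level $1-\alpha$ by
\begin{equation}
N^{-1/(d+2)}+n^{-1/2}+(p\,\bar n)^{-1/2}+\Delta+\kappa .
\label{eq:new}
\end{equation}
Here $\kappa$ plays the role of the clipping bias, and $\Delta$ measures drift only \emph{within}
the regime. Nothing is required of the remaining dates, and the procedure knows none of the
quantities in \eqref{eq:new}.

The improvement over \eqref{eq:old} has three parts. The exponent on the amount of recent data
rises from $1/(d+2)$ to $1/2$, because the dimension now affects only the pooled size $N$. The
terms $\delta^r_t$ and $\delta^g_t$ disappear. Independence is no longer assumed. In the
independent single-regime setting, the same procedure attains the best rate allowed by
\eqref{eq:old} with no logarithmic loss (Corollary~\ref{cor:iid}). When $p$ is bounded below and
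$\bar n\asymp n$, the two leading terms of \eqref{eq:new} are minimax optimal
(Theorem~\ref{thm:lower}).

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:method} gives the construction.
Section~\ref{sec:theory} states the results, Section~\ref{sec:disc} discusses their scope, and
\ref{app:proofs} contains the proofs.

\section{Related work}
\label{sec:related}
We group earlier results by the kind of shift they handle, and then identify the ideas that our
construction borrows.

\subsection{Reweighting and localization}
Likelihood-ratio weights correct a known covariate shift \citep{tibshirani}, and fixed weights give
total-variation bounds beyond exchangeability \citep{barber}. Localized methods
\citep{guan,hore} aim at coverage conditional on the covariate. For $n$ independent observations
from one Lipschitz model, \citet{min} and \citet{conrad} obtain conditional coverage error
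$n^{-1/(d+2)}$ up to logarithms. Their bounds are pointwise in the covariate and use a lower bound
on its density. Ours are integrated over the covariate, and allow the relevant observations to be
hidden among arbitrary others.

\subsection{Dependence and drift}
Adaptive conformal inference \citep{gibbs} controls the signed time average of the coverage errors,
in which over- and undercoverage may cancel. \citet{zhai} bound the marginal error of split
conformal prediction under functional dependence, and \citet{halk} studies optimal rolling windows
under local stationarity. \citet{liang} obtain near-minimax cumulative training-conditional gaps
for independent data with change points or drift. Their gap is marginal over the covariate, and
their algorithm restarts when it detects a change.

\subsection{Recurring regimes}
Besides DRACP, retrieval and state-matching methods reuse errors from similar past episodes
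\citep{heurich,hanlin}. \citet{gafni} study the minimax value of data reuse for a scalar mean that
revisits finitely many values. In online learning the problem is known as switching with long-term
memory \citep{bousquet}. The closest algorithmic precedent is \citet{herbster}, who obtain
efficient long-term-memory regret bounds for classification with kernel classes. We are not aware
of an earlier coverage bound that separates the nonparametric cost of learning an unobserved regime
from the parametric cost of recognizing it.

\subsection{Origins of the technique}
We take from \citet{herbster} the idea of treating memory as a low-rank matrix problem with
tree-structured time features. It builds on matrix exponential weights \citep{tsuda,hazan}, and the
trace-exponential method of concentration is due to \citet{aw}. Choosing a forecast so that a
potential cannot grow is defensive forecasting \citep{vts}; related constructions appear in
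multivalid conformal prediction \citep{bastani} and multicalibration \citep{farina}. Testing a
threshold by the side on which a competitor lies is familiar from probabilistic bisection
\citep{horstein}. Our rank features use the block decomposition of \citet{bentley}. The final
selection combines minimum-distance estimation \citep{yatracos} with the method of \citet{gl},
which \citet{hhw} used to choose calibration windows under drift.

What we add is a reduction of the \emph{absolute} coverage gap in a regime to one rank-one test
built from observed scores. Because that test is linear, a square-root bound for matrix weights
suffices for the optimal nonparametric exponent, and no bound on the score density is needed.

\section{Conformal calibration with memory}
\label{sec:method}
The procedure has two stages. The first runs through the data and produces a radius function at
every date. The second stores these functions and uses the latest errors to recall one of them.

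Pairs $(X_t,Y_t)\in\mathcal X\times\R$, with $\mathcal X\subseteq\R^d$, arrive at dates
$t\in[T]=\{1,\dots,T\}$ and are adapted to a filtration $(\F_t)$. The scores are
$S_t=|Y_t-\widehat\mu_t(X_t)|/\widehat\sigma_t(X_t)$, where $\widehat\mu_t$ and
$\widehat\sigma_t>0$ are fitted before date $t$. A radius function $q$ gives the interval
$C_t=[\widehat\mu_t(X_t)\pm q(X_t)\widehat\sigma_t(X_t)]$, which covers exactly when
$S_t\le q(X_t)$. We take $T\ge2$ to be a power of two, fix $\alpha,\eta\in(0,1)$, and write
\[
\tau=1-\alpha,\qquad \ell=1+\log_2T,\qquad \Lambda=\log(12T^6/\eta).
\]
Bandwidths $h$ range over $\mathcal H=\{1,\frac12,\dots,\frac1T\}$ and step sizes $\gamma$ over
$\{2^{-1},\dots,2^{-\ell}\}$; both grids consist of $\ell$ powers of two. An \emph{$h$-cube} is a
set $h(k+[0,1)^d)$ with $k\in\mathbb Z^d$. A \emph{dyadic interval} is a subset of $[T]$ of the
form $\{(k-1)2^j+1,\dots,k2^j\}$. Scores are ranked in increasing order with ties broken by date,
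and $\bm e$ denotes a coordinate vector.

\paragraph{Features}
The date is encoded by $\psi_t=\ell^{-1/2}\sum_{A\ni t}\bm e_A$, where the sum is over the $\ell$
dyadic intervals containing $t$.

A candidate radius is encoded by its position among past scores. For $t\ge2$ and
$j\in\{0,\dots,t-1\}$, call the $j$ smallest of $S_1,\dots,S_{t-1}$ \emph{low} and the others
\emph{high}. Split $[t-1]$ into its maximal dyadic intervals $A$, and rank the scores within each
$A$ from $1$ to $|A|$. Split the low ranks, and separately the high ranks, into maximal dyadic
intervals $I$. The vector $\phi_t(j)$ is indexed by all pairs $(A,I)$ of dyadic intervals with
$I\subseteq[|A|]$. It equals $1/\ell$ at the low pairs just formed, $-1/\ell$ at the high ones, and
zero elsewhere. Define $\phi_t(u)$ for real $u\in[0,t-1]$ by linear interpolation.

Finally, let $k^h_t(x)$ be the first date $i<t$ at which $X_i$ lies in the $h$-cube of $x$, or $t$
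if there is none. Thus $k_t^h(X_t)$ labels a cube by the date of its first visit. Put
\[
\varphi^h_t(x,u)=\bm e_{k^h_t(x)}\otimes\phi_t(u),\qquad
Z^h_t(x,u)=\begin{pmatrix}0&\psi_t\,\varphi^h_t(x,u)^\top\\ \varphi^h_t(x,u)\,\psi_t^\top&0\end{pmatrix}.
\]

\paragraph{Sequential stage}
We keep one matrix $M^{s,h,\gamma}$, initially zero, for each start date $s\in[T]$, bandwidth and
step size. At date $1$ set $q_1=0$ and $\phi_1=0$, and leave the matrices unchanged. At each date
$t\ge2$ proceed as follows.
\begin{enumerate}
\item Let $u_t(x)$ be the smallest root in $[0,t-1]$ of
\begin{equation}
\Psi_t(x,u)=\sum_{s\le t}\sum_{h,\gamma}\gamma\,
\tr\big(\exp(M^{s,h,\gamma}_{t-1})\,Z^h_t(x,u)\big).
\label{eq:root}
\end{equation}
A root exists because $\Psi_t$ is linear in $\phi_t(u)$ and $\phi_t(0)=-\phi_t(t-1)$.
\item Let $q_t(x)$ be the past score of rank $\max\{1,\lceil u_t(x)\rceil\}$.
\item Observe $z_t=\ind\{S_t\le q_t(X_t)\}-\tau$. Write $\varphi_t^h$ and $Z^h_t$ for the values at
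$(X_t,u_t(X_t))$, and for all $s\le t$, $h$ and $\gamma$ set
\[
M^{s,h,\gamma}_t=M^{s,h,\gamma}_{t-1}+\gamma z_tZ^h_t-\gamma^2(Z^h_t)^2 .
\]
\end{enumerate}

\paragraph{Recall stage}
Let $\bar q_{i,h}(x)$ be the empirical $\tau$-quantile of the scores observed before date $i$ in the
$h$-cube of $x$, or zero if there are none. The library at date $s$ is
$\mathcal L_s=\{q_i,\bar q_{i,h}:i\le s,\ h\in\mathcal H\}$. At origin $t\ge2$, for $1\le n<t$ and
$q\in\mathcal L_{t-n}$, put $r_n=\sqrt{2\Lambda/n}$ and
\begin{align*}
U_n(q)&=\max_{q'\in\mathcal L_{t-n}}\frac1n\sum_{i=t-n}^{t-1}
\sign\big(q(X_i)-q'(X_i)\big)\big(\ind\{S_i\le q(X_i)\}-\tau\big),\\
V_n(q)&=\max_{k\le n}\big(U_k(q)-r_k\big)_++r_n .
\end{align*}
Let $(\widehat n,\widehat q_t)$ minimize $V_n(q)$, with ties broken in a fixed order. The recalled
radius function is $\widehat q_t$.

Every radius is a past score or zero, so the intervals are always bounded. There are $T\ell^2$
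matrices, each of order at most $2T+2T^2\ell\le3T^2\ell$, and the covariates enter only through cube
membership. The number of arithmetic operations and matrix exponentials is therefore polynomial in
$T$ and at most linear in $d$.

\section{Theoretical properties}
\label{sec:theory}
We first bound the gap at a fixed origin and specialize the bound to independent calibration data.
We then give the regime-wise bound on which it rests, a lower bound, and a refinement for rare
regimes. Proofs are deferred to \ref{app:proofs}.

Let $P_t$ be the conditional law of $X_t$ given $\F_{t-1}$, and let
$F_t(v\mid x)=\Prob\{S_t\le v\mid\F_{t-1},X_t=x\}$ be a regular conditional distribution function.
We assume throughout that it is continuous in $v$. The filtration may contain latent variables; in
particular $\F_{t-1}$ may include the regime at date $t$. For an $\F_{t-1}$-measurable radius
function $q$, define
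\[
\Gamma_t(q)=\int\big|F_t(q(x)\mid x)-\tau\big|\,P_t(\mathrm dx)
\ \ge\ \big|\Prob\{Y_t\in C_t\mid\F_{t-1}\}-(1-\alpha)\big|.
\]
The right side is the kind of gap bounded in \eqref{eq:old}. We bound the left side, in which errors
at different covariate values cannot cancel.

A nonempty set $G\subseteq[T]$ is an \emph{$(L,\Delta)$-regime} if
\[
\|F_s(\cdot\mid x)-F_t(\cdot\mid x')\|_\infty\le L\|x-x'\|_\infty+\Delta
\qquad\text{for all }s,t\in G,\ x,x'\in\mathcal X .
\]
This is a property of the realized path, so $G$ may be chosen in hindsight. Let $N=|G|$, let $J$ be
the number of its \emph{spells} (maximal runs of consecutive dates), and let
$p=N/(\max G-\min G+1)$. With $B_h$ the number of $h$-cubes visited during $G$, set
\begin{equation}
\varepsilon(G)=4\min_{h\in\mathcal H}\Big\{Lh+\ell^2\sqrt{\frac{\Lambda B_h}{N}}\Big\}
+4\ell\sqrt{\frac{\Lambda J}{pN}}+4\Delta .
\label{eq:eps}
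\end{equation}

\begin{assumption}[Recurrence and overlap at origin $t$]
\label{ass}
For some $1\le n<t$, nonempty $G\subseteq[t-n]$, $\rho\ge1$ and $L,\Delta,\kappa\ge0$:
(i) $G\cup\{t-n,\dots,t\}$ is an $(L,\Delta)$-regime;
(ii) $P_i(E)\le\rho P_s(E)+\kappa$ for all Borel sets $E$ and all dates $s\le i$ of this regime
with $i\ge t-n$.
\end{assumption}

\begin{theorem}[Finite-sample coverage gap with memory]
\label{thm:main}
With probability at least $1-\eta$, simultaneously for all $t\le T$ and all
$(n,G,L,\Delta,\rho,\kappa)$ satisfying Assumption~\ref{ass},
\begin{equation}
\Gamma_t(\widehat q_t)\le5\rho^2\min\{1,\varepsilon(G)\}
+5\rho\Big(\sqrt{\frac{\Lambda}{n}}+\kappa+\Delta\Big).
\label{eq:main}
\end{equation}
If $\mathcal X\subseteq[0,1)^d$ and $Q=\ell^4\Lambda$, then every $(L,\Delta)$-regime satisfies
\begin{equation}
\min\{1,\varepsilon(G)\}\le12\Big(\frac{QL^d}{N}\Big)^{1/(d+2)}+8\sqrt{\frac{QJ}{pN}}+4\Delta .
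\label{eq:rate}
\end{equation}
\end{theorem}

Since $\bar n=N/J$, these two inequalities give \eqref{eq:new}. The next result shows that the
logarithms in \eqref{eq:rate} are not incurred in the independent setting.

\begin{corollary}[Independent calibration data]
\label{cor:iid}
Let $\mathcal X\subseteq[0,1)^d$, $m\ge2$ and $t=m+1\le T\le2t$. Suppose that each $(X_i,S_i)$,
$i\le m$, is independent of $\F_{i-1}$ and has the same law, with covariate marginal
$P^{\mathrm{cal}}$. Suppose that $[m]$ is an $(L,0)$-regime,
$\sup_x\|F_t(\cdot\mid x)-F_1(\cdot\mid x)\|_\infty\le\Delta$, and
$P_t(E)\le\rho P^{\mathrm{cal}}(E)+\kappa$ for all $E$. Then, with probability at least $1-\eta$,
\[
\Gamma_t(\widehat q_t)\le\Delta+\kappa+4\rho\min_{h\in\mathcal H}
\Big\{Lh+\frac{2}{\sqrt{\eta mh^d}}\Big\}+8\rho\sqrt{\frac\Lambda m}.
\]
For fixed $\rho,L,\eta,d$ this is $\Delta+\kappa+O(m^{-1/(d+2)})$.
\end{corollary}

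\begin{remark}[Comparison of assumptions]
The Lipschitz and drift conditions behind \eqref{eq:old} are stated in total variation, which
dominates the distance used here. If a density ratio $r_t$ exists and is clipped at
$r_{\max}\ge1$, the overlap condition holds with $\rho=r_{\max}$ and
$\kappa=\E_{\mathrm{cal}}(r_t-r_{\max})_+\le\delta^c_t$. As $\ESS_t\le m$,
Corollary~\ref{cor:iid} gives, for bounded covariates, at least the rate of \eqref{eq:old} with
$\beta_r$ and $\beta_g$ deleted from the exponent.
\end{remark}

Overlap serves only to carry accuracy from earlier dates to one prescribed date. On average over a
regime it can be dropped. Let $g_t=F_t(q_t(X_t)\mid X_t)-\tau$ be the coverage error of the
sequential radius, conditional on the past and on the realized covariate.

\begin{theorem}[Conditional coverage in every regime]
\label{thm:regime}
With probability at least $1-\eta/2$, every $(L,\Delta)$-regime $G$, for every $L$ and $\Delta$,
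satisfies
\[
\frac1N\sum_{t\in G}|g_t|\le\varepsilon(G).
\]
In particular, if $\mathcal X\subseteq[0,1)^d$ and $[t]$ is partitioned into $K$ such regimes with
$J_{\mathrm{tot}}$ spells in all, then
\begin{equation}
\frac1t\sum_{i\le t}|g_i|\le12\Big(\frac{QKL^d}{t}\Big)^{1/(d+2)}
+8\sqrt{\frac{QKJ_{\mathrm{tot}}}{t}}+4\Delta .
\label{eq:K}
\end{equation}
\end{theorem}

\begin{remark}[Dependence and regime overlap]
Theorem~\ref{thm:regime} places no condition on the dynamics of the covariates or of the regime.
The covariates may be lagged outcomes, and switches may be triggered by past outcomes. Any
dependence of the score on the past that passes through neither $X_t$ nor the regime is charged to
$\Delta$. Proposition~3 of \citet{oancea} has an error term that persists when regime posteriors
overlap. No such term occurs here, even if the covariates have the same law in all regimes.
\end{remark}

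For the lower bound, fix integers $J,n\ge1$ and put $N=Jn$ and $t=2N+n+1$. Let $\mathcal M$ be the
following class of processes on $\mathcal X=[0,1)^d$. There are two conditional score laws, each
$L$-Lipschitz in $x$ in total variation and with density in $[\frac12,\frac32]$ on $[0,1]$. The
first $2N$ dates form $J$ pairs of blocks of length $n$, and each pair has one block from each law,
in an unknown order. The last $n+1$ dates follow one of the two laws. Before date $t$ every $P_i$ is
uniform, while $P_t$ may depend on the past and has density in $[\frac12,2]$.

\begin{theorem}[Lower bound and the cost of forgetting]
\label{thm:lower}
Let $1\le L\le N^{1/d}$. There is $c=c(\alpha,d)>0$ such that every procedure that chooses radius
functions from past data and an independent seed (included in $\F_0$) satisfies
\[
\sup_{\mathcal M}\E\big|\Prob\{Y_t\in C_t\mid\F_{t-1}\}-(1-\alpha)\big|
\ge c\big\{(L^d/N)^{1/(d+2)}+n^{-1/2}\big\}.
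\]
The same bound holds for $\sup_{\mathcal M}t^{-1}\sum_{i\le t}\E|g_i|$, where $g_i$ is the
conditional coverage error of that procedure. If the radius function at date $t$ uses only the last
$n$ observations and $L\le n^{1/d}$, the displayed supremum is at least $c(L^d/n)^{1/(d+2)}$.
\end{theorem}

On $\mathcal M$, Assumption~\ref{ass} holds with $\rho=2$, $\kappa=\Delta=0$ and $G$ the earlier
blocks of the current law, for which $p\ge\frac12$. Take $t\le T\le2t$ and $\eta=1/T$. Then
\eqref{eq:main}--\eqref{eq:K} match Theorem~\ref{thm:lower} up to logarithmic factors, for both
criteria. For rare regimes, the dependence on $p$ can be removed at a computational price.

\begin{proposition}[Unrestricted computation]
\label{prop:exp}
There is an exponential-time sequential stage for which \eqref{eq:main} and the first claim of
Theorem~\ref{thm:regime} hold with $\varepsilon(G)$ replaced by
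\[
\varepsilon_0(G)=\min_{h\in\mathcal H}\big\{4Lh+9\sqrt{\Lambda(B_h+J)/N}\big\}+4\Delta .
\]
\end{proposition}

\section{Discussion}
\label{sec:disc}
\subsection{Where memory helps}
In the class $\mathcal M$, weights computed from dates and covariates carry no information about the
order of the blocks. Weight on earlier blocks therefore contributes to the drift term in
\eqref{eq:old}, while confining the weights to the current spell gives $\ESS_t\le n$. If $N=n^b$ with
$b>1$, memory raises the exponent of $n$ from $1/(d+2)$ to $\min\{b/(d+2),1/2\}$. Once
$N\ge n^{(d+2)/2}$, the rate is, up to logarithms, that of a forecaster who is given both
conditional laws and has only to decide which is in force.

\subsection{Limitations}
Our theorems concern a new procedure and do not sharpen the analysis of the DRACP weights
themselves. The procedure has approximate coverage, without the exact marginal validity of split
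conformal prediction under exchangeability. At a fixed origin it needs overlap, which generally fails
when $X_t$ is determined by the past; Theorem~\ref{thm:regime} still applies in that case. The drift
term has a larger constant in Theorem~\ref{thm:main} than in \eqref{eq:old}. The logarithmic factors
and the degree of the running time are large, so the bounds are not numerically informative for a
few hundred monthly observations, and we report no experiments. We do not know whether
Proposition~\ref{prop:exp} can be achieved in polynomial time.

\section{Conclusion}
Under recurring regimes, the coverage gap splits into a nonparametric cost governed by all the time
spent in a regime and a parametric cost governed by the length of its spells. Both can be attained,
up to logarithms, in polynomial time and from dependent data, without estimating a density ratio or
a regime posterior. A fast implementation and an extension to delayed multi-step feedback are the
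natural next steps.

\appendix
\section{Proofs}
\label{app:proofs}
Lemma~\ref{lem:feat} records the properties of the features. Lemma~\ref{lem:matrix} controls all
rank-one tests at once, and Lemma~\ref{lem:reduce} shows that one such test captures the absolute gap
in a regime. Together they give Theorem~\ref{thm:regime}. Lemma~\ref{lem:select} analyzes the recall
stage and leads to Theorem~\ref{thm:main}. The remaining results follow in the order stated.

We use four standard inequalities. For symmetric matrices,
$\tr e^{M+M'}\le\tr(e^Me^{M'})$ (Golden--Thompson). A nonnegative supermartingale started at $w_0$
ever reaches $w$ with probability at most $w_0/w$ (Ville). A sum of $n$ martingale differences, each
confined to a predictable interval of length $R$, exceeds $R\sqrt{n\Lambda/2}$ with probability at most
$e^{-\Lambda}$ (Azuma--Hoeffding). Finally, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Pinsker). Note that
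$2\le\ell\le T$ and $\Lambda>6$.

We also use an elementary fact. Let $F$ be nondecreasing, and let $\varsigma\in[-1,1]$ equal
$\sign(q-q')$ whenever $q\ne q'$. Then $\varsigma(F(q)-F(q'))=|F(q)-F(q')|$, and so
\begin{equation}
\varsigma\,(F(q)-\tau)\ge|F(q)-\tau|-2|F(q')-\tau| .
\label{eq:sign}
\end{equation}

\begin{lemma}[Features]
\label{lem:feat}
(a) $\|\psi_t\|=1$ and $\|\phi_t(u)\|\le1$, so $Z_t^h$ has operator norm at most one.

(b) If $G$ has $J$ spells, there is a vector $\bm a$ with $\|\bm a\|^2\le2J\ell^2$ and
$\langle\bm a,\psi_t\rangle=\ind\{t\in G\}$ for all $t$.

(c) For each $i$ there is a vector $\bm v_i$, depending on the scores, with
$\|\bm v_i\|^2\le\ell^4$ and the following property. The number $\langle\bm v_i,\phi_t(u)\rangle$
lies in $[-1,1]$ and vanishes for $t\le i$. For $t>i$ it equals $\sign(q-S_i)$ whenever $q\ne S_i$,
where $q$ is the score of rank $\max\{1,\lceil u\rceil\}$ among $S_1,\dots,S_{t-1}$.
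\end{lemma}

\begin{proof}
(a) The set $[t-1]$ has at most $\ell$ maximal dyadic intervals $A$. Within $[|A|]$, the dyadic
intervals containing both low and high ranks form a chain of length at most $\log_2|A|$. Hence $A$
contributes at most $1+\log_2|A|\le\ell$ pairs. So $\phi_t(j)$ has at most $\ell^2$ nonzero entries,
and convexity handles real $u$.

(b) Each spell is a disjoint union of at most $2\ell$ dyadic intervals. Let $\bm a$ equal
$\sqrt\ell$ on all these intervals and zero elsewhere.

(c) Let $\bm v_i$ equal $\ell$ at each pair $(A,I)$ such that $i\in A$ and the rank of $S_i$ within
$A$ lies in $I$, and zero elsewhere. There are at most $\ell^2$ such pairs. If $t\le i$, none is used
by $\phi_t(j)$. If $t>i$, exactly one is, and $\langle\bm v_i,\phi_t(j)\rangle$ is $1$ if $S_i$ is low
and $-1$ if it is high. With $j=\max\{1,\lceil u\rceil\}$, the vector $\phi_t(u)$ is a convex
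combination of $\phi_t(j-1)$ and $\phi_t(j)$. A score below $q$ is low for both, and a score above $q$
is high for both.
\end{proof}

\begin{lemma}[Matrix inequality]
\label{lem:matrix}
With probability at least $1-\eta/4$, for all $s\le t$, $h$ and $\gamma$,
\[
\gamma\sum_{i=s}^tg_iZ^h_i\preceq2\gamma^2\sum_{i=s}^t(Z^h_i)^2+2\Lambda\,\mathrm{Id}.
\]
\end{lemma}

\begin{proof}
For $|w|\le\frac12$ we have $e^{w-w^2}\le1+w$. Applied to the eigenvalues of a symmetric $Z$ of norm
at most one, this gives $\exp(\gamma zZ-\gamma^2Z^2)\preceq\mathrm{Id}+\gamma zZ$ whenever $|z|\le1$
and $\gamma\le\frac12$. By Golden--Thompson,
\begin{equation}
\tr\exp(M+\gamma zZ-\gamma^2Z^2)\le\tr e^M+\gamma z\tr(e^MZ).
\label{eq:gt}
\end{equation}
Let $\Phi_t=\sum_{s,h,\gamma}\tr\exp(M_t^{s,h,\gamma})$, so that $\Phi_0\le3T^3\ell^3\le3T^6$. By
\eqref{eq:gt} and \eqref{eq:root},
\[
\Phi_t\le\Phi_{t-1}+z_t\Psi_t(X_t,u_t(X_t))=\Phi_{t-1}.
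\]
Hence $M_t^{s,h,\gamma}\preceq\Lambda\,\mathrm{Id}$ on every path.

Define $\widetilde M_t^{s,h,\gamma}$ and $\widetilde\Phi_t$ in the same way, with the same matrices
$Z_t^h$ but with $g_t-z_t$ in place of $z_t$. Given $(\F_{t-1},X_t)$, the $Z_t^h$ are fixed, and
$g_t-z_t$ lies in $[-1,1]$ and has mean zero. By \eqref{eq:gt}, $\widetilde\Phi_t$ is a nonnegative
supermartingale. With probability at least $1-\eta/4$ it stays below $4\Phi_0/\eta\le e^\Lambda$, and
then $\widetilde M_t^{s,h,\gamma}\preceq\Lambda\,\mathrm{Id}$. Adding the two bounds proves the lemma.
\end{proof}

Call $\bm v$ a \emph{comparator of size $B$} if it is a sum of $B$ terms $\bm e_k\otimes\bm v_i$ with
distinct labels $k$. By Lemma~\ref{lem:feat}(c), such a vector satisfies
\begin{equation}
\|\bm v\|^2\le B\ell^4,\qquad|\langle\bm v,\varphi_t^h(x,u)\rangle|\le1\quad\text{for all }t,x,u.
\label{eq:comp}
\end{equation}

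\begin{lemma}[Reduction to one linear test]
\label{lem:reduce}
With probability at least $1-\eta/4$, the following holds for every $(L,\Delta)$-regime $G$ and every
$h\in\mathcal H$, however the positions $u_t$ are chosen. Put $\delta=Lh+\Delta$ and
$\beta_0=\sqrt{\Lambda B_h/N}$. If $\delta+\beta_0\le1$, there is a comparator $\bm v$ of size at most
$B_h$ such that
\[
\frac1N\sum_{t\in G}|g_t|\le\frac1N\sum_{t\in G}\langle\bm v,\varphi^h_t\rangle\,g_t+4\delta+4\beta_0 .
\]
\end{lemma}

\begin{proof}
For $s\in[T]$ and $\theta\in\{1/T,2/T,\dots,1\}$, define the band
$E_{s,\theta}=\{v:|F_s(v\mid X_s)-\tau|\le\theta\}$. Let $\sigma(s,\theta)$ be the first date $i\ge s$
with $S_i\in E_{s,\theta}$, or $T+1$ if there is none. For $i\ge s$ let
$\pi_i=\Prob\{S_i\in E_{s,\theta}\mid\F_{i-1},X_i\}$. Since $e^{\pi}(1-\pi)\le1$, the product
$\prod_{i=s}^te^{\pi_i}\ind\{S_i\notin E_{s,\theta}\}$ is a supermartingale. So, outside an event of
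probability at most $T^2e^{-\Lambda}\le\eta/4$,
\begin{equation}
\sum_{s\le i<\sigma(s,\theta)}\pi_i\le\Lambda\qquad\text{for all }s,\theta .
\label{eq:wait}
\end{equation}
This event does not refer to $G$, and the rest of the argument is deterministic.

Choose $\theta$ on the grid with $\delta+\beta_0\le\theta\le\delta+\beta_0+1/T$. For each $h$-cube $b$
visited during $G$, let $G_b=\{t\in G:X_t\in b\}$, $s_b=\min G_b$ and $\sigma_b=\sigma(s_b,\theta)$.
For $t\in G_b$, the function $F_t(\cdot\mid X_t)$ is uniformly within $\delta$ of
$F_{s_b}(\cdot\mid X_{s_b})$. This has two consequences.

First, by continuity $E_{s_b,\theta}$ is a closed interval. The function $F_t(\cdot\mid X_t)$ is at
least $\tau+\beta_0$ at its right endpoint if that is finite, and at most $\tau-\beta_0$ at its left
endpoint if that is finite. In all cases $\pi_t\ge\beta_0$. By \eqref{eq:wait}, at most
$1+\Lambda/\beta_0$ dates of $G_b$ satisfy $t\le\sigma_b$.

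Second, for $t\in G_b$ with $t>\sigma_b$, we have
$|F_t(S_{\sigma_b}\mid X_t)-\tau|\le\theta+\delta$.

Let $\bm v=\sum_b\bm e_{k(b)}\otimes\bm v_{\sigma_b}$, where $k(b)$ is the label of $b$ and the sum is
over cubes with $\sigma_b\le T$. For $t\in G_b$ with $t\le\sigma_b$, we have
$\langle\bm v,\varphi_t^h\rangle=0$ and $|g_t|\le1$. For $t\in G_b$ with $t>\sigma_b$,
Lemma~\ref{lem:feat}(c) and \eqref{eq:sign} give
$|g_t|\le\langle\bm v,\varphi_t^h\rangle g_t+2(\theta+\delta)$. Averaging over $G$, the remainder is at
most
\[
4\delta+2\beta_0+\frac2T+\frac{B_h}N\Big(1+\frac\Lambda{\beta_0}\Big)
\le4\delta+3\beta_0+\frac{3\beta_0^2}{\Lambda}\le4\delta+4\beta_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regime} and of \eqref{eq:rate}]
Work on the events of Lemmas~\ref{lem:matrix} and~\ref{lem:reduce}. Fix $G$, let $h$ attain the minimum
in \eqref{eq:eps}, and put
\[
\beta_1=\ell^2\sqrt{\Lambda B_h/N}\ge4\beta_0,\qquad\beta_2=\ell\sqrt{2\Lambda J/(pN)} .
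\]
We may assume $\varepsilon(G)<1$. Then $\delta+\beta_0\le1$ and $\beta_1,\beta_2\le\frac12$. Take
$\bm a$ from Lemma~\ref{lem:feat}(b) and $\bm v$ from Lemma~\ref{lem:reduce}, so that
$\Lambda\|\bm a\|^2\le pN\beta_2^2$ and $\Lambda\|\bm v\|^2\le N\beta_1^2$. Write
$\varsigma_t=\langle\bm v,\varphi_t^h\rangle$. For $\nu>0$ and $\bm y=(\nu\bm a,\bm v/\nu)$,
Lemma~\ref{lem:feat} and \eqref{eq:comp} give
\[
\bm y^\top Z_t^h\bm y=2\varsigma_t\ind\{t\in G\},\qquad
\|Z^h_t\bm y\|^2\le\nu^2\ind\{t\in G\}+\nu^{-2}.
\]
Lemma~\ref{lem:matrix} is an inequality between matrices, so it may be evaluated at this
data-dependent vector. Doing so on the $N/p$ dates from $\min G$ to $\max G$, and dividing by
$2\gamma N$, we get
\[
\frac1N\sum_{t\in G}\varsigma_tg_t\le
\frac{\nu^2(\gamma^2+p\beta_2^2)+\nu^{-2}(\gamma^2/p+\beta_1^2)}{\gamma}.
\]
The minimum over $\nu$ is
$2\big(\beta_1^2+\beta_2^2+\gamma^2/p+p\beta_1^2\beta_2^2/\gamma^2\big)^{1/2}$.

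Let $\gamma_*^2=p\beta_1\beta_2$. Then $1/T\le\sqrt p/N\le\gamma_*^2\le\frac14$, so the grid contains
some $\gamma\in(\gamma_*/2,\gamma_*]$. For this step size the last expression is at most
\[
2\big(\beta_1^2+\beta_2^2+\tfrac{17}4\beta_1\beta_2\big)^{1/2}\le\tfrac52(\beta_1+\beta_2).
\]
Lemma~\ref{lem:reduce} now yields
$N^{-1}\sum_{t\in G}|g_t|\le4\delta+\frac72\beta_1+\frac52\beta_2\le\varepsilon(G)$.

For \eqref{eq:rate}, use $B_h\le h^{-d}$. If $L=0$, take $h=1$. Otherwise let
$h_*=(Q/(NL^2))^{1/(d+2)}$ and
\[
R=Lh_*=\sqrt{Qh_*^{-d}/N}=(QL^d/N)^{1/(d+2)}.
\]
If $h_*<1/T$, then $R>1$ and there is nothing to prove. If $h_*\ge1$, take $h=1$. In the remaining
case take $h\in[h_*,2h_*)$. The minimum in \eqref{eq:eps} is then at most $3R+\sqrt{Q/N}$, which gives
\eqref{eq:rate} because $J/p\ge1$.

For \eqref{eq:K}, multiply \eqref{eq:rate} for regime $k$ by $N_k/t$ and sum over $k$. Use
$N_k/p_k\le t$, together with the consequences of concavity
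$\sum_kN_k^{(d+1)/(d+2)}\le K^{1/(d+2)}t^{(d+1)/(d+2)}$ and
$\sum_k\sqrt{J_k}\le\sqrt{KJ_{\mathrm{tot}}}$.
\end{proof}

\begin{lemma}[Recall]
\label{lem:select}
With probability at least $1-\eta/4$, for all $1\le n<t\le T$ and all $q^*\in\mathcal L_{t-n}$,
\[
\min_{t-n\le i<t}\Gamma_i(\widehat q_t)\le4\max_{t-n\le i<t}\Gamma_i(q^*)+3r_n .
\]
\end{lemma}

\begin{proof}
Members of $\mathcal L_{t-k}$ are $\F_{t-k-1}$-measurable. For a fixed pair $q,q'$ of them, the $i$th
summand in the definition of $U_k$ lies in $[-1,1]$. By \eqref{eq:sign}, its mean given $\F_{i-1}$ lies
between $\Gamma_i(q)-2\Gamma_i(q')$ and $\Gamma_i(q)$. There are at most $T^4(\ell+1)^2/2$ choices of
$(t,k,q,q')$, and $T^4(\ell+1)^2e^{-\Lambda}\le\eta/4$. Write
$\bar\Gamma_k=k^{-1}\sum_{i=t-k}^{t-1}\Gamma_i$. By Azuma--Hoeffding, with probability at least
$1-\eta/4$, all these choices satisfy
\begin{equation}
\bar\Gamma_k(q)-2\bar\Gamma_k(q')-r_k\le U_k(q)\le\bar\Gamma_k(q)+r_k .
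\label{eq:U}
\end{equation}
Let $\Gamma^*=\max_{t-n\le i<t}\Gamma_i(q^*)$ and $\widehat V=V_{\widehat n}(\widehat q_t)$. The upper
bound in \eqref{eq:U} gives $\widehat V\le V_n(q^*)\le\Gamma^*+r_n$.

Put $k=\min\{n,\widehat n\}$, so that both $q^*$ and $\widehat q_t$ belong to $\mathcal L_{t-k}$. If
$k=n$, then $U_k(\widehat q_t)+r_k\le\widehat V+2r_n$. If $k=\widehat n$, then
$U_k(\widehat q_t)+r_k\le2\widehat V$. In both cases $U_k(\widehat q_t)+r_k\le2\Gamma^*+3r_n$. The lower
bound in \eqref{eq:U}, with $q'=q^*$, now gives $\bar\Gamma_k(\widehat q_t)\le4\Gamma^*+3r_n$. The
minimum in the statement is at most this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to prove \eqref{eq:main}. We have $\E[|g_s|\mid\F_{s-1}]=\Gamma_s(q_s)$ and
$|g_s|\in[0,1]$. By Azuma--Hoeffding, with probability at least $1-T^2e^{-\Lambda}\ge1-\eta/4$, every
interval $W\subseteq[T]$ satisfies
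\[
\sum_{s\in W}\big(\Gamma_s(q_s)-|g_s|\big)\le\sqrt{|W|\Lambda/2}.
\]
Intersect this event with those of Theorem~\ref{thm:regime} and Lemma~\ref{lem:select}. The
intersection has probability at least $1-\eta$. Summing over the spells of $G$ and applying
Cauchy--Schwarz,
\[
\frac1N\sum_{s\in G}\Gamma_s(q_s)\le\varepsilon(G)+\sqrt{\frac{\Lambda J}{2N}}\le\frac98\varepsilon(G).
\]
Hence some $s^*\in G$ has $\Gamma_{s^*}(q_{s^*})\le\frac98\varepsilon(G)$, and
$q_{s^*}\in\mathcal L_{t-n}$.

For dates $s\le i$ as in Assumption~\ref{ass}(ii), integration over level sets gives
$\int f\,\mathrm dP_i\le\rho\int f\,\mathrm dP_s+\kappa$ for every $f$ with values in $[0,1]$. Together
with part~(i), this shows that every radius function satisfies
\begin{equation}
\Gamma_i(q)\le\rho\,\Gamma_s(q)+\kappa+\Delta .
\label{eq:transfer}
\end{equation}
Apply \eqref{eq:transfer} to $q_{s^*}$, from $s^*$ to each date of $\{t-n,\dots,t-1\}$. Then apply
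Lemma~\ref{lem:select}. Finally apply \eqref{eq:transfer} to $\widehat q_t$, from the minimizing date
to $t$. The result is
\[
\Gamma_t(\widehat q_t)\le\rho\Big\{4\Big(\tfrac98\rho\,\varepsilon(G)+\kappa+\Delta\Big)+3r_n\Big\}
+\kappa+\Delta .
\]
Since $\rho\ge1$, $3\sqrt2\le5$ and $\Gamma_t\le1$, this implies \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Let $h$ attain the minimum, let $n=\lfloor m/2\rfloor\ge m/3$, and take $q^*=\bar q_{t-n,h}$. This rule
uses $m'=m-n\ge m/2$ observations. For a cube $b$ with $p_b=P^{\mathrm{cal}}(b)>0$, let $\bar F_b$ be
the continuous distribution function of $S_1$ given $X_1\in b$. Let $W_b$ be the value of $\bar F_b$ at
the radius that $q^*$ assigns to $b$.

Given that $b$ holds $N_b=k\ge1$ of the $m'$ observations, $W_b$ has the
$\mathrm{Beta}(j,k+1-j)$ law with $j=\lceil\tau k\rceil$. Its mean is within $1/(k+1)$ of $\tau$, and its
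variance is at most $1/(4(k+2))$. Thus $\E[(W_b-\tau)^2\mid N_b]\le1/(N_b+1)$, which also holds when
$N_b=0$. As $N_b$ is binomial, $\E[1/(N_b+1)]\le1/(m'p_b)$. Therefore
\[
\E\sum_bp_b(W_b-\tau)^2\le\frac{2}{mh^d}.
\]
On $b$ we have $\|F_1(\cdot\mid x)-\bar F_b\|_\infty\le Lh$. By the Markov and Cauchy--Schwarz
inequalities, $\Gamma_1(q^*)\le Lh+2/\sqrt{\eta mh^d}$ with probability at least $1-\eta/2$. The
functionals $\Gamma_1,\dots,\Gamma_m$ coincide. Lemma~\ref{lem:select} and one use of
\eqref{eq:transfer} give $\Gamma_t(\widehat q_t)\le\rho(4\Gamma_1(q^*)+3r_n)+\kappa+\Delta$, and
$3r_n\le8\sqrt{\Lambda/m}$. The rate follows on taking $h\asymp m^{-1/(d+2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the two-point and hypercube arguments of Le Cam and Assouad. Take $\widehat\mu_i=0$,
$\widehat\sigma_i=1$ and $Y_i=S_i$. Let $a_0=\min\{\alpha,\tau\}/2$, and for $0\le a\le a_0$ define
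\[
F^a(v)=v+a\min\{v/\tau,(1-v)/\alpha\},\qquad v\in[0,1].
\]
The density of $F^a$ lies in $[\frac12,\frac32]$, and $\mathrm{TV}(F^a,F^{a'})=|a-a'|$. Bounding
Kullback--Leibler divergence by chi-square divergence,
\[
\mathrm{KL}(F^a\|F^0)\le a^2/(\alpha\tau)\le a^2/(4a_0^2).
\]
Since $F^a(\tau)=\tau+a$, every radius $q$ has $|F^a(q)-\tau|\ge a-\frac32|F^0(q)-\tau|$. Hence
$|F^0(q)-\tau|+|F^a(q)-\tau|\ge2a/3$. With Pinsker's inequality this gives the following fact.
\begin{quote}
$(*)$ Suppose two processes have score laws $F^0$ and $F^a$ at date $i$ and covariate $x$, and the
divergence between the laws of the data used is at most $\frac14$. Then their expected absolute
coverage errors at $(i,x)$ average at least $a/6$.
\end{quote}
For now let $P_t$ be uniform.

\emph{Recognizing the regime.} Let the two laws be $F^0$ and $F^a$ for all $x$, with
$a=a_0/\sqrt n$. Changing the law of the last block changes the law of $n$ observations before date
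$t$, at divergence at most $\frac14$. By $(*)$, one of the two processes has $\E|g_t|\ge a/6$. For the
time average, give the pairs independent uniformly random orders. At any date $i$ in the first block of
a pair, reversing that pair changes the law of fewer than $n$ past observations. So the prior mean of
$\E|g_i|$ is at least $a/6$, and there are $N\ge t/4$ such dates.

\emph{Learning the regime.} Partition $[0,1)^d$ into cubes $b$ of side
$h=1/\lceil(tL^2)^{1/(d+2)}\rceil$. Then
\[
\tfrac12(L^d/t)^{1/(d+2)}\le Lh\le(L^d/t)^{1/(d+2)}\le1 .
\]
For binary $\omega=(\omega_b)$, let both laws at $x\in b$ be $F^{a_\omega(x)}$, where
$a_\omega(x)=\omega_ba_0L\,\mathrm{dist}_\infty(x,\partial b)$. This function is $L$-Lipschitz and at
most $a_0Lh/2\le a_0$. Changing one $\omega_b$ changes the law of the data before any date $i\le t$ by
divergence at most $th^d(Lh)^2/16\le1/16$. Apply $(*)$ at each $x$ to the coordinate of its own cube,
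average over uniform $\omega$, and integrate over $x$. The mean of
$\mathrm{dist}_\infty(x,\partial b)$ is $h/(2d+2)$, so at every date the prior mean of $\E|g_i|$ is at
least $a_0Lh/(12(d+1))$. As $t\le4N$, this has the required order. If only $n$ observations are used,
the same argument applies with $n$ in place of $t$ in the definition of $h$.

The larger of two bounds is at least half their sum, so the claimed bounds hold for $\E|g_t|$ and for
the time average.

\emph{Passing to the marginal gap.} Let $q$ be the radius function chosen at date $t$, and let
$g(x)=F_t(q(x)\mid x)-\tau$. This function is $\F_{t-1}$-measurable and does not depend on $P_t$. Let
$I_+$ and $I_-$ be the Lebesgue integrals of its positive and negative parts. The integrals of $g$
against $1+\ind\{g>0\}$ and against $1+\ind\{g<0\}$ are $2I_+-I_-$ and $I_+-2I_-$. They differ by
$\int|g|$, so one of them has absolute value at least $\frac12\int|g|$. Normalize the corresponding
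weight to a density, which takes values in $[\frac12,2]$, and let it define $P_t$. The marginal gap is
then at least $\frac14\int|g|$, and $\E\int|g|$ is the quantity $\E|g_t|$ that we bounded from below.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Index tests by a nonempty set $G\subseteq[T]$, a bandwidth $h$, a step size $\gamma$, and a set of
$B\ge0$ pairs $(k,i)\in[T]^2$ with distinct $k$. These pairs specify a comparator $\bm v$. The test is
\[
f_t(x,u)=\ind\{t\in G\}\langle\bm v,\varphi_t^h(x,u)\rangle\in[-1,1].
\]
It is known before date $t$, because $\phi_t$ involves only blocks inside $[t-1]$. Give it weight
$w=(2T^2)^{-(J+B)}$. At most $T^{2(J+B)}$ choices of sets share the values $J$ and $B$, so the weights
sum to at most $2\ell^2$.

Replace the potential by $\sum w\exp\big(\sum_{i\le t}(\gamma z_if_i-\gamma^2f_i^2)\big)$, where $f_i$
is the realized test value. Replace \eqref{eq:root} by the sum of the terms of this potential at date
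$t-1$, each multiplied by $\gamma f_t(x,u)$. That sum is again linear in $\phi_t(u)$, so it has a root.
The proof of Lemma~\ref{lem:matrix}, applied to scalars, shows that with probability at least
$1-\eta/4$ every test satisfies
\[
\gamma\sum_{t\le T}g_tf_t\le2\gamma^2N+2\log\frac{8\ell^2}{\eta w}\le2\gamma^2N+2\Lambda(J+B).
\]
Assume $\varepsilon_0(G)<1$, take the minimizing $h$, and use the comparator of
Lemma~\ref{lem:reduce}. The number $\gamma_*=\sqrt{\Lambda(J+B_h)/N}$ lies in $[T^{-1/2},\frac19]$.
Choosing $\gamma\in(\gamma_*/2,\gamma_*]$ gives $N^{-1}\sum_tg_tf_t\le5\gamma_*$. As
$\beta_0\le\gamma_*$, Lemma~\ref{lem:reduce} yields $N^{-1}\sum_{t\in G}|g_t|\le\varepsilon_0(G)$. The
proof of \eqref{eq:main} is unchanged, since $\sqrt{\Lambda J/(2N)}\le\varepsilon_0(G)/8$.
\end{proof}

\end{document}
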